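# A SHORT PROOF OF WOLFE'S DUALITY THEOREM

Claude

*Autonomous unpublished manuscript*

**Summary.** Wolfe's duality theorem is proved directly, under its original hypotheses: a convex objective, concave constraints, differentiability, and the Kuhn–Tucker constraint qualification. The proof uses neither the Kuhn–Tucker theorem, nor Farkas' lemma, nor a separation theorem. A minimal set of active constraints is chosen, one inequality shows that their gradients are linearly independent, and the multipliers are then read off.

**1. Introduction.** Wolfe [13, Theorem 2] showed that, under the constraint qualification, a solution of a differentiable convex program extends to a solution of its dual with the same value. He deduced this from the saddle-point theorem of Kuhn and Tucker [9], which rests on Farkas' lemma [7]. The difficulty lies in producing non-negative multipliers, and the simplest complete route known to me obtains them from Bartl's inductive proof of that lemma [2].

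When the active gradients are linearly independent there is no such difficulty, since a dual basis supplies the multipliers (see, for example, May [10]). This note shows that discarding superfluous constraints from the linearized problem always leads to that case. The resulting argument has no recursion and no division into cases, and it never transforms the gradients.

Two ideas are borrowed. Conforti, Di Summa and Zambelli [4] (see also [12, Sec. 10]) prove Farkas' lemma starting from a minimal inconsistent system; such systems and their rank were studied earlier by Carver [3] and Fan [6]. The independence step adapts Radon's proof of Helly's theorem [11], in which one picks, for each set, a point common to all the others, and splits a dependence among these points according to sign. Only the use of Radon's device to obtain the multipliers is offered as new; I have not found it in the literature.

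The proof occupies Secs. 2 and 3. It is compared with its predecessors in Sec. 4, and its limitations are noted in Sec. 5.

**2. The two problems.** Throughout, $f$ is convex and $g_1,\dots,g_m$ are concave, all of them differentiable on $\mathbb R^n$. Write

$$L(x,u)=f(x)-\sum_{i=1}^m u_i g_i(x).$$

*Primal problem.* Minimize $f(x)$ subject to

$$g_i(x)\ge 0,\qquad i=1,\dots,m. \tag{1}$$

*Dual problem.* Maximize $L(x,u)$ subject to

$$\nabla f(x)=\sum_i u_i\nabla g_i(x),\qquad u\ge 0. \tag{2}$$

We need the usual weak duality inequality [13, Theorem 1], which is proved here for completeness.

**Theorem 1.** *If $x^0$ satisfies (1) and $(x,u)$ satisfies (2), then $L(x,u)\le f(x^0)$.*

*Proof.* By (2), the function $L(\cdot,u)$ is convex and has zero gradient at $x$, so it is least there. Hence $L(x,u)\le L(x^0,u)\le f(x^0)$, the last step because each $u_ig_i(x^0)\ge0$. ∎

**3. The duality theorem.** Let $x^0$ satisfy (1), and call an index $i$ *active* if $g_i(x^0)=0$. The constraint qualification [9, p. 483] at $x^0$ is the following condition.

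> If $\nabla g_i(x^0)\cdot d\ge0$ for all active $i$, there is an arc $x(\theta)$, $0\le\theta\le1$, satisfying (1), with $x(0)=x^0$ and $x'(0)=\lambda d$ for some $\lambda>0$.

Wolfe assumes this at every point satisfying (1); we need it only at the solution.

**Theorem 2.** *Let $x^0$ solve the primal problem, and let the constraint qualification hold at $x^0$. Then, for some $u^0$, the pair $(x^0,u^0)$ solves the dual problem and $L(x^0,u^0)=f(x^0)$.*

*Proof.* Put $c=\nabla f(x^0)$ and $a_i=\nabla g_i(x^0)$. Consider sets $I$ of active indices with the property

$$a_i\cdot d\ge0\ \text{ for all } i\in I\quad\Longrightarrow\quad c\cdot d\ge0. \tag{3}$$

The set of all active indices has this property. Indeed, along the arc given by the qualification $f$ is least at $\theta=0$, so its derivative $\lambda\,c\cdot d$ there is non-negative.

Let $I$ be a minimal set with property (3), and let $A$ be the matrix with rows $a_i$, $i\in I$. (If $I$ is empty, the sums over $I$ below are zero.) By minimality, for each $k\in I$ there is a vector $d_k$ with

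$$c\cdot d_k<0,\qquad a_i\cdot d_k\ge0\quad(i\in I,\ i\ne k). \tag{4}$$

*The vectors $Ad_k$ are linearly independent.* Suppose that $\sum_k t_kAd_k=0$, and put $z=\sum_k|t_k|\,d_k$. Given $i\in I$, take $s=\pm1$ with $st_i=|t_i|$. Since $\sum_k t_k\,a_i\cdot d_k=0$,

$$a_i\cdot z=\sum_k\bigl(|t_k|-st_k\bigr)\,a_i\cdot d_k\ \ge\ 0, \tag{5}$$

for the term $k=i$ vanishes and every other term is a product of non-negative factors. Now (3) gives $0\le c\cdot z=\sum_k|t_k|\,c\cdot d_k$, and by (4) every $t_k$ is zero.

These $|I|$ independent vectors span $\mathbb R^I$, so for each $j\in I$ there is an $e_j$ such that $Ae_j$ is the $j$th unit vector. Define

$$u^0_j=c\cdot e_j\quad(j\in I),\qquad u_j^0=0\quad(j\notin I).$$

Then $u^0\ge0$ by (3). For any $d$, the matrix $A$ annihilates $d-\sum_{j\in I}(a_j\cdot d)\,e_j$, so (3) also gives

$$\Bigl(c-\sum_j u_j^0a_j\Bigr)\cdot d\ge0 .$$

As $d$ is arbitrary, $c=\sum_j u^0_ja_j$.

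Thus $(x^0,u^0)$ satisfies (2). Since $I$ contains only active indices, $L(x^0,u^0)=f(x^0)$, and by Theorem 1 no point satisfying (2) does better. ∎

**4. The known proofs.** Theorem 2 contains Farkas' lemma. To see this, let $c,a_1,\dots,a_m$ be any vectors satisfying (3) with $I=\{1,\dots,m\}$, and take $f(x)=c\cdot x$ and $g_i(x)=a_i\cdot x$. The origin solves the primal problem, and straight segments verify the qualification. The constraints (2) then express $c$ as a non-negative combination of the $a_i$.

Every complete proof of Theorem 2 therefore proves that lemma. Theorem 1 and the first paragraph of the proof above are standard, and either they or their equivalents accompany each of the methods below. The table accordingly compares only the passage from (3) to the multipliers.

TABLE. *Ways of obtaining the multipliers.*

| Method | Limit argument | Recursion or iteration | Further ingredients |
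|---|---|---|---|
| Nearest point [8] | YES | NO | Closedness of the cone of the $a_i$ |
| Finite algorithms [1, 5] | NO | YES | A proof of termination |
| Induction on $m$ [2] | NO | YES | Two cases; new $c$ and $a_i$ at each stage |
| Minimal systems [4] | NO | YES | Conversion of the inequalities to equations; the alternative for linear equations |
| Sec. 3 | NO | NO | Inequality (5); a dimension count |

The first, fourth and fifth methods each make one minimal choice from a finite family, which is not counted as a recursion.

The method closest to ours is [4]. It shows by induction that a minimal inconsistent system remains so as its inequalities are turned, one at a time, into equations. Here the single inequality (5) replaces that induction, and the signs of the multipliers follow at once from (3).

The shortest earlier method is [2]. If the last constraint cannot be dropped, it takes a vector $d_m$ as in (4), scaled so that $a_m\cdot d_m=-1$, and passes to the new vectors

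$$c+(c\cdot d_m)\,a_m,\qquad a_i+(a_i\cdot d_m)\,a_m\quad(i<m).$$

It then verifies (3) for these, applies the induction hypothesis, substitutes back to find the last multiplier, and checks its sign. Section 3 does none of this. It works with the original gradients throughout and obtains all the multipliers together from the formula $u_j^0=c\cdot e_j$.

**5. Critique.** The gain over [2] is in structure rather than in printed length, which is about the same. Our argument also uses one fact that [2] does not, namely that $r$ independent vectors in $\mathbb R^r$ span it. That fact holds over every field and says nothing about inequalities.

The proof yields a little more than Theorem 2 asserts. Since $A$ maps onto $\mathbb R^I$, its rows are independent, so at most $n$ of the multipliers are non-zero.

The qualification is used only to obtain (3) for the set of active indices, and may be replaced by that condition. Nothing weaker will do. If $(x^0,u^0)$ satisfies (2) and $L(x^0,u^0)=f(x^0)$, then $u^0_i=0$ for every inactive $i$, and (3) follows from (2).

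The argument is not a method of computation, since finding $I$ and the $d_k$ requires solving systems of linear inequalities. Nor does it bear on the cases left open in the table of [13], in none of which does the primal problem have a solution.
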